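\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}

\title{Reliable Model Selection with an Autoevaluator:\\ Minimax Margins over Convex Classes up to Doubly Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoevaluators, such as LLM judges, are used to find the cheapest of $K$ candidate models whose risk can be certified from few human labels. The efficiency theory of \texttt{R-AutoEval+} covers a single candidate. Selection is left to fixed-sequence testing, which can fail outright, or to the Bonferroni correction, which can waste a factor of nearly $\log K$ in labels. This paper studies the cost of selection itself. We require reliability under every data distribution. We require a cheap selection, with probability $3/4$, over a given closed convex class of distributions, such as those under which the judge errs with probability at most $p$. Alphabets are finite, and no bound depends on their size.

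Consider any candidate family, any such class, any integer ratio of unlabeled to labeled data, and any error level $\delta\le e^{-2}$. In the worst case over candidate-specific risk targets, we show that two single-letter information quantities determine the minimax number of labels, up to a factor $O(\log\log K)$ in labels and the same factor in the risk margin. Hence they determine the best margin at any budget above $C\log\log K$ labels to within $O((\log\log K)^2)$. The upper bound is attained by \texttt{R-AutoSelect}, a multistage betting game across candidates. We also show that the $\log\log K$ loss in margin is necessary for these quantities, up to a factor $\log\log\log K$.
\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}
An evaluation usually ends in a choice: the lightest quantization, the shortest prompt, or the smallest reasoning budget that still meets a risk target. Prediction-powered inference \cite{ppi} lets an autoevaluator and unlabeled inputs replace some of the human labels needed for this choice. \texttt{R-AutoEval} \cite{einbinder} does so with finite-sample reliability. \texttt{R-AutoEval+}, by Park, Zecchin and Simeone \cite{park}, also learns how far to trust the autoevaluator.

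All three applications in \cite{park} are selection problems. Its efficiency theorem, however, concerns one candidate as the error level tends to zero, and in that limit the number of candidates has no effect. Selection is delegated to learn-then-test \cite{ltt}, through fixed-sequence testing (FST) or the Bonferroni correction. This leaves the motivating question open: \emph{how many human labels does it take to select a cheap model reliably?}

General theory answers this only up to the factor at stake. Testing between two convex sets of distributions is understood up to constants \cite{lecam,birge,gjn}. For $K$ hypotheses or decisions, the general upper and lower bounds that we know of can differ by a factor of order $\log K$ \cite{gjn,foster,chen}. That is the whole price of the Bonferroni correction. These bounds therefore cannot say whether a given family of candidates, with a given judge, has to pay it.

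This paper reduces the gap to factors of $\log\log K$ for every family and every convex class. The lower bound is a form of Fano's inequality. The main contribution is a procedure that nearly attains it, even when the class is far too large for the distribution to be estimated.

\subsection{Overview of the Main Results}\label{sec:overview}

\subsubsection{Reliable selection}
Inputs $X$ and human labels $Y$ take values in finite sets $\cX$ and $\cY$, such as token strings of bounded length. There are $K\ge2$ candidates, \emph{indexed by increasing cost}. Candidate $j$ has a loss $\ell_j:\cX\times\cY\to[0,1]$, a risk $R_j(P)=\E_P[\ell_j(X,Y)]$, and a target $\alpha_j\in\mathbb R$. We write $\alpha=(\alpha_1,\dots,\alpha_K)$, and $\alpha-t$ for the vector with $t$ subtracted from every entry.

The data are $n$ independent \emph{blocks}. Each block holds one labeled pair from $P$ and $r$ independent unlabeled inputs from the marginal $P_X$, where $r\ge0$ is an integer.

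What we hope is true of the autoevaluator $f:\cX\to\cY$ is described by a nonempty closed convex class $\cP$ of distributions. The basic example is
\begin{equation}\label{eq:Pp}
\cP_p=\{P:\ P[Y\ne f(X)]\le p\}.
\end{equation}
Bounds on per-topic confusion rates, a known input distribution, and monotonicity or convexity of $j\mapsto R_j(P)$ are also convex constraints, and they can be combined freely.

Fix $\delta\in(0,e^{-2}]$, a range that includes the value $0.1$ used in \cite{park}. A procedure may be randomized, and it outputs a candidate or abstains. It \emph{succeeds at margin} $\eps>0$ if it has the following two properties.
\begin{itemize}
\item[(R)] For \emph{every} distribution $P$, it outputs a candidate $j$ with $R_j(P)>\alpha_j$ with probability at most $\delta$.
\item[(E)] For every $P\in\cP$ and every $i$ with $R_i(P)\le\alpha_i-\eps$, it outputs a candidate $j\le i$ with probability at least $3/4$.
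\end{itemize}
A mistaken belief about the judge can thus cost efficiency, but not reliability. Let $n_{\min}(\alpha,\eps)$ be the least $n$ at which some procedure succeeds, and let
\[
\bar n(\eps)=\sup_{\alpha\in\mathbb R^K}n_{\min}(\alpha,\eps).
\]
The losses, their order, $\cP$, $r$ and $\delta$ stay fixed in this supremum.

\subsubsection{Search and certification}
A procedure has to find a good candidate and then certify it. Section~\ref{sec:prelim} assigns a number to each task. The \emph{search complexity} $\F$ is the largest ratio between the entropy of an acceptable answer and the information in one block. The \emph{certification complexity} $\G$ is the reciprocal of a Chernoff divergence. Both involve only the distribution of a single observation. Set
\begin{equation}\label{eq:Gamma}
\Gamma(\eps)=\sup_{\alpha}\max\{\F(\alpha,\eps),\G(\alpha,\eps)\},\qquad L=\max\{1,\lceil\log_2\log K\rceil\}.
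\end{equation}
Logarithms are natural unless marked. The letters $c,C$ denote positive universal constants.

\subsubsection{\texttt{R-AutoSelect}}
\texttt{R-AutoEval+} keeps weights on levels of trust in the judge. \texttt{R-AutoSelect} keeps weights on the candidates. It runs $L$ stages, each of which roughly halves the information still needed to name a good candidate. It then certifies a short list drawn from the final weights.

\begin{theorem}[Informal]\label{thm:informal}
In the setting above, for every candidate family and every closed convex class $\cP$,
\[
\tfrac18\,\Gamma(\eps)\ \le\ \bar n(\eps)\ \le\ CL\Big(1+\Gamma\Big(\frac{\eps}{200L}\Big)\Big),
\]
and \texttt{R-AutoSelect} attains the upper bound. The divisor $200L$ cannot be replaced by $o(L/\log L)$, even if the leading factor $L$ is replaced by any fixed power of $L$.
\end{theorem}

One consequence is that approximately least favorable distributions exist. Up to the same factors, selection over all of $\cP$ is no harder than selection over its hardest subset of $K$ fully specified distributions. Moreover, when $\cX$ is a single point, the theorem applies to any convex statistical model on a finite alphabet. It then says that Fano's method and the two-point method together are tight, up to these factors, for selection among linear functionals.

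\section{Preliminaries: Certification and Search}\label{sec:prelim}
This section defines the two complexities. Its two lemmas use classical arguments, and are proved in Appendix~\ref{app:prelim} for completeness. Appendix~\ref{app:related} discusses further related work.

\subsection{Certifying One Candidate}
Let $\kappa=1/\log(1/\delta)\le1/2$, and define the Chernoff divergence of a block as
\[
B(P,Q)=-\log\sum_{x,y}P(x,y)^{1-\kappa}Q(x,y)^\kappa-r\log\sum_xP_X(x)^{1-\kappa}Q_X(x)^\kappa .
\]
The second term is omitted when $r=0$. With the convention $\sup\emptyset=0$, put
\[
\G_j(\alpha,\eps)=\sup\Big\{\frac1{B(P,Q)}:\ P\in\cP,\ R_j(P)\le\alpha_j-\eps,\ R_j(Q)>\alpha_j\Big\},\qquad \G=\max_j\G_j .
\]
As (R) demands, $Q$ is not restricted to $\cP$.

\begin{lemma}[Certification; cf.\ \cite{gjn,pensia}]\label{lem:cert}
Fix $j,\alpha,\eps$. Call $Q$ null if $R_j(Q)>\alpha_j$, and call $P$ an alternative if $P\in\cP$ and $R_j(P)\le\alpha_j-\eps$.
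\begin{itemize}
\item[(a)] A test with level $\delta$ at every null and power $3/4$ at every alternative needs $n\ge\G_j/8$ blocks.
\item[(b)] For every $n\ge1$ there is a statistic $E_j\in[0,\infty]$ of $n$ blocks with $\E_Q[E_j]\le1$ at every null, such that every alternative satisfies
\[
\Pr\nolimits_P[E_j<x]\le x^\kappa e^{-n/(\G_j+1)}\qquad\text{for all }x>0 .
\]
\end{itemize}
\end{lemma}

With the e-values $E_j$, the Bonferroni correction succeeds using $O((1+\kappa\log K)(1+\G))$ blocks. The next quantity decides whether the dependence on $K$ is necessary.

\subsection{Searching Among Candidates}
A \emph{scenario} at $(\alpha,\eps)$ consists of a random index $J\sim\nu$ on $\{1,\dots,K\}$ and, for each $i$ in the support of $\nu$, a distribution $P_i\in\cP$ with $R_i(P_i)\le\alpha_i-\eps$. When $J=i$, the acceptable answers are
\[
\cA_i=\{j\le i:\ R_j(P_i)\le\alpha_j\}.
\]
The \emph{selection entropy} of the scenario is
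\[
H=\min_\pi\sum_i\nu_i\log\frac1{\pi(\cA_i)},
\]
where $\pi$ ranges over distributions on the candidates. It equals the Shannon entropy of $J$ if each $\cA_i=\{i\}$. It is zero if one answer is always acceptable.

The divergence between blocks is $D(P\|Q)=\KL(P\|Q)+r\KL(P_X\|Q_X)$. With $Q=\sum_i\nu_iP_i$, the \emph{information per label} is
\[
I=\sum_i\nu_iD(P_i\|Q)=I(J;X,Y)+r\,I(J;X).
\]
The search complexity is
\begin{equation}\label{eq:F}
\F(\alpha,\eps)=\inf\{\lambda\ge0:\ H\le\log4+\lambda I\ \text{ for every scenario at }(\alpha,\eps)\}.
\end{equation}

\begin{lemma}[Fano bound]\label{lem:fano}
For every $\alpha$ and $\eps$, we have $n_{\min}(\alpha,\eps)\ge\F(\alpha,\eps)/2$.
\end{lemma}

Hoeffding's inequality and a union bound show that $\bar n(\eps)$ is finite. Hence $\F(\alpha,\eps)$ is bounded uniformly in $\alpha$.

\section{\texttt{R-AutoSelect}: Selection with Near-Minimax Efficiency}
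The usual way to match an entropy lower bound is to estimate $P$ \cite{birge,yb}. This is too expensive here, since a judge can err in any pattern across the inputs. Ordinary exponential weights avoid estimating $P$, but pay $\log K$ times the cost of a two-point test.

\texttt{R-AutoSelect} asks less of each stage. A stage receives weights that give good candidates mass roughly $e^{-h}$, and returns weights that give slightly worse candidates mass roughly $e^{-h/2}$. We show that $O(1+\F)$ labels suffice for this step, whatever the value of $h$.

\subsection{Adaptive Weights and the Betting Game}\label{sec:game}
Fix $\alpha$ and $\eps$. Define the excess risk of candidate $j$, and a soft minimum over the first $i$ candidates, by
\begin{equation}\label{eq:Phi}
g_j(P)=\big(R_j(P)-\alpha_j+\eps\big)_+,\qquad
\Phi_\beta(\pi;i,P)=-\frac1\beta\log\sum_{j\le i}\pi_je^{-\beta g_j(P)}\ \ge0 .
\end{equation}
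For large $\beta$, a tiny weight on a good candidate is enough to make $\Phi_\beta$ small. For small $\beta$, substantial weight is needed. The procedure halves $\beta$ at each stage while keeping $\Phi_\beta$ nearly unchanged. Its parameters are
\begin{equation}\label{eq:params}
\eta=\frac{\eps}{200L},\qquad \beta_s=2^{L-s}\,\frac{128\log(1000L)}{\eps}\quad(0\le s\le L),\qquad M=8(1000L)^{32}.
\end{equation}
Candidate $i$ is assigned the compact convex set
\[
\cC_i=\{P\in\cP:\ g_i(P)\le\eps/2,\ \ R_j(P)\ge\alpha_j-\eps\ \text{ for all }j<i\}.
\]
If all these sets are empty, then (E) is vacuous and the procedure abstains.

The search reads one observation $Z$ per round. With probability $1/(r+1)$ it reads a fresh labeled pair, and otherwise it reads a fresh unlabeled input. This makes the law of $Z$ linear in $P$. Each stage has $m=(r+1)n_1$ rounds, where $n_1\ge1$ is an integer parameter.

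Consider a round of stage $s$ with a current probability vector $w$ whose entries are positive. The procedure chooses a \emph{proposal} $\pi$ and an \emph{update rule} $q(\cdot|z)$. The proposal and each $q(\cdot|z)$ are strictly positive distributions on the candidates. They are chosen to come within $\eta$ of the infimum of
\begin{equation}\label{eq:game}
\max_{i:\,\cC_i\ne\emptyset}\ \max_{P\in\cC_i}\Big\{\Phi_{\beta_s}(\pi;i,P)-g_i(P)-\frac m{\beta_{s-1}}\,\E_P\Big[\log\frac{q(i|Z)}{w_i}\Big]\Big\}.
\end{equation}
The procedure then reads $Z$ and replaces $w$ by $q(\cdot|Z)$.

The ratio $q(i|Z)/w_i$ is the payoff of a bet placed for candidate $i$. When (\ref{eq:game}) is small, either the proposal is nearly as good as $i$, or the weight of $i$ has positive expected logarithmic growth.

Let $\pi_0$ be uniform. Stage $s$ starts from $w=\pi_{s-1}$ and returns the average $\pi_s$ of its $m$ \emph{proposals}. After stage $L$, a shortlist $\cS$ is formed from $M$ independent draws from $\pi_L$. On $n_2$ fresh blocks, the procedure computes the e-values of Lemma~\ref{lem:cert}(b) at margin $\eps/2$. It outputs the cheapest $j\in\cS$ with $E_j\ge|\cS|/\delta$, and abstains if there is none. The search is allotted $32Ln_1$ blocks, and the procedure also abstains if these run out. Appendix~\ref{app:algo} summarizes the steps.

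\subsection{Sample Efficiency Guarantees}

\subsubsection{Fixed risk targets}
Let
\[
\F^*=\sup_{0\le t\le\eps}\F(\alpha-t,\eta).
\]
The key step turns this lower-bound quantity into a bound on the value of the game.

\begin{lemma}[Value of the game]\label{lem:game}
If $n_1\ge2\F^*$, then for every stage $s$ and every positive probability vector $w$, the infimum of (\ref{eq:game}) is at most $2\eta+\log(404L)/\beta_s$.
\end{lemma}

\begin{theorem}[Sample complexity of \texttt{R-AutoSelect}]\label{thm:upper}
In the setting of Section~\ref{sec:overview}, \texttt{R-AutoSelect} uses $32Ln_1+n_2$ blocks and always satisfies (R). It satisfies (E) if
\[
n_1\ge2\F^*\qquad\text{and}\qquad n_2\ge\big(\G(\alpha,\eps/2)+1\big)(5+\kappa\log M).
\]
Consequently, for every $\alpha$ and $\eps$,
\begin{equation}\label{eq:fixed}
\frac{\F(\alpha,\eps)}2\le n_{\min}(\alpha,\eps)\le CL(1+\F^*)+C\Big(1+\frac{\log L}{\log(1/\delta)}\Big)\G(\alpha,\eps/2).
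\end{equation}
\end{theorem}
\begin{proof}See Appendices~\ref{app:game} and~\ref{app:upper}.\end{proof}

The search term does not depend on $\delta$. In the certification term, the Bonferroni penalty $\log K$ has become $\log L$.

\paragraph{Unknown judge quality.}
Suppose that $S$ convex classes are given, for example $\cP_p$ on a grid of values of $p$. Run the procedure for each class on the same data, use thresholds $S|\cS|/\delta$, and return the cheapest output. A union bound gives (R). The proof of Theorem~\ref{thm:upper} gives (E) for every class that meets its two conditions with $SM$ in place of $M$. No further labels are spent on search.

\subsubsection{Matching bounds}
\begin{theorem}[Minimax labels and margins]\label{thm:main}
In the setting of Section~\ref{sec:overview}, the following hold.
\begin{itemize}
\item[(a)] For every $\eps>0$,
\[
\Gamma(\eps)/8\le\bar n(\eps)\le CL\big(1+\Gamma(\eps/(200L))\big).
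\]
\item[(b)] Let $\eps_{\min}(n)=\inf\{\eps:\bar n(\eps)\le n\}$ and $\eps_\Gamma(n)=\inf\{\eps:\Gamma(\eps)\le n\}$. For all $n\ge CL$,
\[
\eps_\Gamma(n)/8\le\eps_{\min}(n)\le CL^2\eps_\Gamma(n).
\]
\item[(c)] Let $\bar n_{\cP'}$ denote $\bar n$ when (E) is required only on $\cP'$. Then
\[
\bar n(\eps)\le CL\Big(1+\sup_{\cP'\subseteq\cP,\ |\cP'|\le K}\bar n_{\cP'}\big(\eps/(200L)\big)\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsubsection{Necessity of the loss in margin}
\begin{theorem}\label{thm:gap}
Let $\delta=0.1$. For every integer $T\ge2$ there are a candidate family with $L\in\{2T,2T+1\}$, a closed convex class, and a margin $\eps$ such that
\[
\bar n(\eps)\ge c\,\frac{2^k}{T^3}\Big(1+\Gamma\Big(\frac{4(k+1)}T\,\eps\Big)\Big)\qquad\text{for all integers }1\le k\le T.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

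Fix $a>0$ and take $k=\lceil(a+4)\log_2T\rceil$ with $T$ large. The function $\Gamma$ is nonincreasing by (\ref{eq:scale}) below. So no bound of the form $\bar n(\eps)\le CL^a(1+\Gamma(\eps/\omega_L))$ can hold for all problems if $\omega_L=o(L/\log L)$. This is the last claim of Theorem~\ref{thm:informal}.

\section{Example: Selecting a Reasoning Budget}
Suppose that additional reasoning first helps and then hurts, so that the risk is convex in the budget index but need not be monotone. Let $0<p\le1$, and define
\[
\cP_p^{\cup}=\{P\in\cP_p:\ j\mapsto R_j(P)\text{ is convex}\},\qquad v=p+\frac1{r+1}.
\]
In this section all candidates share one target.

\begin{proposition}\label{prop:example}
(a) For $\cP=\cP_p^\cup$, any losses, any common target and any $\eps\le1$, \texttt{R-AutoSelect} succeeds with
\[
n\le C\,\frac{v+\eps}{\eps^2}\big(L^4+\log(1/\delta)\big).
\]
(b) For $K\ge8$ and $\eps\le p/(4K)$, there are a judge, losses and a common target for which the following hold at every $r$.
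\begin{itemize}
\item On $\cP_p^\cup$, FST in a fixed order fails (E) at every sample size.
\item On $\cP_p^\cup$, the Bonferroni correction with fixed weights needs $n\ge c\,p\log K/\eps^2$.
\item On the larger class $\cP_p$, every procedure needs $n\ge c\,p\log K/\eps^2$.
\end{itemize}
The first two claims hold for any valid single-candidate tests, including \texttt{R-AutoEval+}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:example}.\end{proof}

For $r\ge1/p$ and fixed $\delta$, the saving over the Bonferroni correction is at least of order $\log K/L^4$. With the same candidates and the same judge accuracy, it disappears once the shape constraint is removed. The proof of (a) designs no estimator. It only bounds $\G$ and exhibits a guess $\pi$ for (\ref{eq:F}).

\section{Conclusion and Further Discussions}
Over a convex class, the minimax cost of reliable selection is governed by a search complexity and a certification complexity. In the worst case over risk targets, they determine the best margin up to $O((\log\log K)^2)$.

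The results have four limitations.
(\emph{i}) At a fixed target vector, $\G$ lower-bounds the cost of certifying the hardest candidate on its own, which a selection procedure might avoid. This is one reason why Theorem~\ref{thm:main} takes a supremum over targets.
(\emph{ii}) Optimality is minimax over $\cP$ at a fixed budget. It is not a statement about the expected stopping time at each distribution, which is the criterion in \cite{park}.
(\emph{iii}) The constants are large, so the proved gain over the Bonferroni correction appears only for very large $K$. The size of the game grows with the alphabet, and we report no experiments.
(\emph{iv}) We do not know whether the factor $L$ in the number of labels is necessary in addition to the loss in margin.

\appendix

\section{Further Related Work}\label{app:related}
\textbf{Reliable evaluation.} Pareto testing \cite{pareto} uses one part of the data to choose the hypotheses that are tested on another part, as we do. Optimal sequential tests of a single hypothesis are studied in \cite{arr}, and cost-aware tests with an AI judge in \cite{ham}. Anytime-valid evaluation of several models with selective queries is studied in \cite{kuang}.

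\textbf{Minimax theory.} Donoho and Liu \cite{dl} showed that two-point bounds give the rate for one linear functional over a convex class. Theorem~\ref{thm:main} is an analogue for selection among $K$ functionals. Lemma~\ref{lem:cert}(b) follows the saddle-point construction of \cite{gjn}, and the choice of $\kappa$ follows the treatment of unequal error probabilities in \cite{pensia}. The selection entropy is a relative of graph entropy \cite{cklms} and of the fractional covering number of \cite{chen}.

\textbf{Online decision making.} Choosing an update rule by solving a game, and bounding the game through its Bayesian dual, is the method of exploration by optimization \cite{ls,lg,foster,xz}. The closest result that we know is in \cite{chen}, which also covers interactive problems. For convex classes, its upper bound is roughly the product of a decision-estimation complexity and a logarithmic covering number, while its lower bound is their maximum. Replacing the best decision by one that takes less information to name appears in \cite{rvr}. Multiscale information bounds appear in \cite{aav}. The step added here is to score the proposal by a soft minimum and to use it as the next prior at half the inverse temperature. This lets the Fano ratio itself control each stage.

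\section{Algorithm}\label{app:algo}
\texttt{R-AutoSelect} takes as input $\alpha,\eps,\delta,\cP$, the budgets $n_1,n_2$, and $32Ln_1+n_2$ blocks.
\begin{enumerate}
\item Set the parameters (\ref{eq:params}), let $\pi_0$ be uniform, and put $n_2$ blocks aside.
\item For $s=1,\dots,L$, set $w=\pi_{s-1}$ and repeat the following $m=(r+1)n_1$ times.
\begin{enumerate}
\item Choose $(\pi,q)$ within $\eta$ of the infimum of (\ref{eq:game}), and record $\pi$.
\item Read the next observation $Z$. Abstain if its type has run out.
\item Set $w=q(\cdot|Z)$.
\end{enumerate}
Let $\pi_s$ be the average of the proposals recorded in this stage.
\item Let $\cS$ be the set of distinct values among $M$ draws from $\pi_L$.
\item On the blocks put aside, return the smallest $j\in\cS$ with $E_j\ge|\cS|/\delta$. Abstain if there is none.
\end{enumerate}
Step 2(a) is a convex program in $O(K|\cX||\cY|)$ variables. It does not require knowing $\F^*$.

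\section{Proofs}
We use the following case of Sion's theorem \cite{sion}. Let $\mathcal U$ and $\mathcal V$ be convex subsets of Euclidean spaces, with $\mathcal V$ compact. Let $\Psi:\mathcal U\times\mathcal V\to\mathbb R$ be continuous in each argument, convex in the first and concave in the second. Then $\inf_{\mathcal U}\max_{\mathcal V}\Psi=\sup_{\mathcal V}\inf_{\mathcal U}\Psi$.

We also use a consequence of data processing. If an event has probability at least $1/2$ under $n$ blocks from $P$, and probability $u$ under $n$ blocks from $Q$, then
\begin{equation}\label{eq:dp}
nD(P\|Q)\ge\tfrac12\log(1/u)-\log2 .
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:cert} and \ref{lem:fano}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:cert}]
(a) Fix an alternative $P$ and a null $Q$. The Chernoff coefficient of $n$ blocks is $e^{-nB(P,Q)}$. H\"older's inequality, applied separately to the two outcomes of the test, gives
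\[
e^{-nB(P,Q)}\le\delta^\kappa+(1/4)^{1-\kappa}\le e^{-1}+\tfrac12<e^{-1/8}.
\]
Take the supremum over $P$ and $Q$.

(b) If there is no null, take $E_j=\infty$. Otherwise, if there is no alternative, take $E_j=0$. In the remaining case, let $\mathcal V$ be the product of the set of alternatives and the closure of the set of nulls. These two sets are disjoint, compact and convex. Since $e^{-B}$ is continuous, $\G_j$ is finite and $\inf_{\mathcal V}B=1/\G_j>b$, where $b=1/(\G_j+1)$.

For real functions $\phi$ on $\cX\times\cY$ and $\psi$ on $\cX$, define the block statistic $u=\phi(X,Y)+\sum_{k=1}^r\psi(\tilde X_k)$, where the $\tilde X_k$ are the unlabeled inputs. Let
\[
\Psi(\phi,\psi;P,Q)=(1-\kappa)\log\E_P[e^{-\kappa u}]+\kappa\log\E_Q[e^{(1-\kappa)u}].
\]
This is convex in $(\phi,\psi)$. By independence within a block, it is a positive combination of logarithms of linear functions of $P$ or $Q$, so it is concave in $(P,Q)$.

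For fixed $(P,Q)$, take $\phi=\log\frac{P+t}{Q+t}$ and $\psi=\log\frac{P_X+t}{Q_X+t}$. Then $\Psi\to-B(P,Q)$ as $t\downarrow0$. By Sion's theorem, a single pair $(\phi,\psi)$ has $\Psi\le-b$ on all of $\mathcal V$.

For this pair, let $\xi=e^{(1-\kappa)u}/\max_Q\E_Q[e^{(1-\kappa)u}]$, with the maximum taken over the closed null set. Then $\E_Q[\xi]\le1$ at every null, and $\E_P[\xi^{-\kappa/(1-\kappa)}]\le e^{-b/(1-\kappa)}$ at every alternative. Let $E_j$ be the product of $\xi$ over the $n$ blocks. Markov's inequality gives
\[
\Pr\nolimits_P[E_j<x]\le\min\big\{1,(x^\kappa e^{-nb})^{1/(1-\kappa)}\big\}\le x^\kappa e^{-nb}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Take a procedure that succeeds with $n$ blocks, and a scenario with mixture $Q$. Let $\pi$ be the law of the output under $Q$, with abstention counted as candidate $1$. Under $P_i$, the output lies in $\cA_i$ with probability at least $3/4-\delta>1/2$. By (\ref{eq:dp}),
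\[
\log\frac1{\pi(\cA_i)}\le\log4+2nD(P_i\|Q).
\]
Averaging over $\nu$ gives $H\le\log4+2nI$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:game}}\label{app:game}
\textbf{Exchanging the players.} Write $h_i(\pi,q;P)$ for the expression in braces in (\ref{eq:game}). It is convex in $(\pi,q)$ and continuous in each argument. It is also concave in $P$ on $\cC_i$. To see this, write
\[
\Phi_\beta(\pi;i,P)-g_i(P)=-\frac1\beta\log\Big(\pi_i+\sum_{j<i}\pi_je^{\beta(g_i(P)-g_j(P))}\Big).
\]
On $\cC_i$, each $g_j$ with $j<i$ is affine, and $g_i$ is convex. A log-sum-exp of convex functions is convex, so the display is concave in $P$. The remaining term of $h_i$ is linear in $P$.

Let $\mathcal V$ consist of all arrays $(\nu_iP_i)_i$, where $\nu$ is a distribution on $\{i:\cC_i\ne\emptyset\}$ and $P_i\in\cC_i$. This set is compact and convex. The function $\sum_i\nu_ih_i(\pi,q;P_i)$ is a sum of perspectives of bounded continuous concave functions, so it is continuous and concave on $\mathcal V$. Its maximum over $\mathcal V$ equals (\ref{eq:game}).

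By Sion's theorem, we may therefore fix $\nu$ and $(P_i)$ and choose $(\pi,q)$ in response. The response may have zero entries. Indeed, mixing it with the uniform distribution at weight $t$ raises the objective by at most $(1/\beta_s+m/\beta_{s-1})\log\frac1{1-t}$, which vanishes as $t\downarrow0$.

Let $J\sim\nu$, let the observations be drawn from $P_J$, and put $I=I(J;X,Y)+rI(J;X)$.

\textbf{The update rule.} Take $q$ to be the posterior of $J$ given $Z$. The type of $Z$ is independent of $J$, so $I(J;Z)=I/(r+1)$. Since $\beta_{s-1}=2\beta_s$,
\begin{equation}\label{eq:gain}
\frac m{\beta_{s-1}}\sum_i\nu_i\E_{P_i}\Big[\log\frac{q(i|Z)}{w_i}\Big]
=\frac m{\beta_{s-1}}\big(I(J;Z)+\KL(\nu\|w)\big)\ge\frac{n_1I}{2\beta_s}\ge\frac{\F^*I}{\beta_s}.
\end{equation}

\textbf{The proposal.} Assign index $i$ the level $a(i)=\lceil g_i(P_i)/\eta\rceil\in\{0,\dots,100L\}$. Conditionally on $a(J)=a$, we have a scenario at margin $\eta$ with targets
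\[
\alpha^{(a)}=\alpha-\eps+(a+1)\eta .
\]
These targets have the form $\alpha-t$ with $0\le t\le\eps$. Let $\cA_i$ be the acceptable sets in these conditional scenarios. Every $j\in\cA_i$ satisfies $j\le i$ and
\[
g_j(P_i)\le(a(i)+1)\eta\le g_i(P_i)+2\eta .
\]

Let $I_a$ be the information of the scenario at level $a$, and let $\pi^{(a)}$ attain its selection entropy. For a level of probability zero, choose $\pi^{(a)}$ arbitrarily. Since $a(J)$ is a function of $J$, the chain rule gives $\sum_a\Pr[a(J)=a]\,I_a\le I$. By (\ref{eq:F}),
\[
\sum_i\nu_i\log\frac1{\pi^{(a(i))}(\cA_i)}\le\log4+\F^*I .
\]
Let $\pi$ be the uniform mixture of the $100L+1$ distributions $\pi^{(a)}$. Keeping only the terms $j\in\cA_i$ in (\ref{eq:Phi}) yields
\[
\sum_i\nu_i\big(\Phi_{\beta_s}(\pi;i,P_i)-g_i(P_i)\big)\le2\eta+\frac{\log(4(100L+1))+\F^*I}{\beta_s}.
\]
Subtracting (\ref{eq:gain}) proves the lemma.\qed

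\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsubsection{Reliability}
The shortlist is independent of the last $n_2$ blocks. Given $\cS$, each $j\in\cS$ with $R_j(P)>\alpha_j$ passes with probability at most $\delta/|\cS|$, by Markov's inequality. A union bound gives (R) for every $P$.

\subsubsection{One stage}
Fix $P\in\cP$ under which some candidate $i$ has $R_i(P)\le\alpha_i-\eps$, and let $i^*$ be the smallest such index. For (E), it suffices to output some $j\le i^*$. We first analyze the search with an unlimited supply of data. Abbreviate
\[
g_j=g_j(P),\qquad\Phi_\beta(\pi)=\Phi_\beta(\pi;i^*,P),\qquad U=\{i\le i^*:\ g_i\le\eps/2\}.
\]
For every $i\in U$, minimality of $i^*$ gives $P\in\cC_i$. Also $\Phi_\beta(\pi)\le\Phi_\beta(\pi;i,P)$, because the left side sums over more candidates.

Suppose that $\beta\ge\beta_L$ and $\Phi_\beta(\pi)<\eps/4$. The indices outside $U$ contribute at most $e^{-\beta\eps/2}\le\frac12e^{-\beta\eps/4}$ to the sum that defines $\Phi_\beta(\pi)$. Hence
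\begin{equation}\label{eq:restrict}
\sum_{i\in U}\pi_ie^{-\beta g_i}\ge\tfrac12e^{-\beta\Phi_\beta(\pi)} .
\end{equation}

Condition on everything before stage $s$, and set $d_s=3\eta+\log(404L)/\beta_s$. By Lemma~\ref{lem:game}, the pair chosen in every round makes (\ref{eq:game}) at most $d_s$. Apply this bound to $P$ and a fixed $i\in U$, take expectations, and average over the $m$ rounds. The logarithms of the weight ratios telescope. Since $\Phi_{\beta_s}$ is convex in $\pi$,
\begin{equation}\label{eq:telescope}
\E[\Phi_{\beta_s}(\pi_s)]\le g_i+d_s+\frac1{\beta_{s-1}}\E\Big[\log\frac{w^{\rm end}_i}{\pi_{s-1,i}}\Big],
\end{equation}
where $w^{\rm end}$ is the last weight vector of the stage.

Suppose that $\Phi_{\beta_{s-1}}(\pi_{s-1})<\eps/4$. Average (\ref{eq:telescope}) over the distribution $\rho$ on $U$ with $\rho_i\propto\pi_{s-1,i}e^{-\beta_{s-1}g_i}$. Since $\KL(\rho\|w^{\rm end})\ge0$, we have $\sum_i\rho_i\log(w_i^{\rm end}/\pi_{s-1,i})\le\KL(\rho\|\pi_{s-1})$. Therefore
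\begin{align*}
\E[\Phi_{\beta_s}(\pi_s)]&\le d_s+\sum_i\rho_ig_i+\frac{\KL(\rho\|\pi_{s-1})}{\beta_{s-1}}\\
&=d_s-\frac1{\beta_{s-1}}\log\sum_{i\in U}\pi_{s-1,i}e^{-\beta_{s-1}g_i}
\ \le\ d_s+\Phi_{\beta_{s-1}}(\pi_{s-1})+\frac{\log2}{\beta_{s-1}},
\end{align*}
where the last step uses (\ref{eq:restrict}).

Define $V_s=\min\{\Phi_{\beta_s}(\pi_s),\eps/4\}$. If instead $\Phi_{\beta_{s-1}}(\pi_{s-1})\ge\eps/4$, then $V_s\le V_{s-1}$ automatically. Removing the conditioning, we obtain
\begin{equation}\label{eq:stage}
\E[V_s]\le\E[V_{s-1}]+d_s+\frac{\log2}{\beta_{s-1}}.
\end{equation}

\subsubsection{Full proof}
Since $g_{i^*}=0$ and $2^L\ge\log K$, we have $V_0\le(\log K)/\beta_0\le1/\beta_L$. Moreover, $\sum_{s=1}^L1/\beta_s\le2/\beta_L$ and $\sum_{s=1}^L1/\beta_{s-1}\le1/\beta_L$. Summing (\ref{eq:stage}) gives
\[
\E[V_L]\le3L\eta+\frac{1+\log2+2\log(404L)}{\beta_L}\le\frac{3\eps}{200}+\frac{2\log(1000L)}{\beta_L}\le\frac\eps{32}.
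\]
There are four ways to fail.
\begin{enumerate}
\item The event $V_L\ge\eps/4$ has probability at most $1/8$, since $V_L\ge0$.
\item Outside that event, (\ref{eq:restrict}) gives $\pi_L(U)\ge\frac12e^{-\beta_L\eps/4}=4/M$. The shortlist then misses $U$ with probability at most $e^{-4}<1/32$.
\item If the shortlist meets $U$, let $j$ be the smallest element of $\cS\cap U$. Then $R_j(P)\le\alpha_j-\eps/2$. By Lemma~\ref{lem:cert}(b), this candidate fails its test with probability at most $(M/\delta)^\kappa e^{-5-\kappa\log M}=e^{-4}<1/32$.
\item The search reads $Ln_1$ labeled and $rLn_1$ unlabeled observations in expectation. By Markov's inequality, it exceeds one of its two allotments with probability at most $2/32$.
\end{enumerate}
These probabilities sum to at most $1/4$. If none of the four events occurs, the output is at most $j\le i^*$. This proves (E).

Taking the smallest allowed $n_1$ and $n_2$ gives the upper bound in (\ref{eq:fixed}). The lower bound is Lemma~\ref{lem:fano}.\qed

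\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
(a) The upper bound follows from (\ref{eq:fixed}), because $\G$ is nonincreasing in the margin. Lemma~\ref{lem:fano} gives $\bar n(\eps)\ge\F(\alpha,\eps)/2$ for every $\alpha$.

For the certification term, fix $j$, keep $\alpha_j$, and set all other targets to $-1$. Consider the test that certifies $j$ whenever a successful procedure does not abstain. It has level $\delta$ by (R) and power $3/4$ by (E). Lemma~\ref{lem:cert}(a) gives $\bar n(\eps)\ge\G_j(\alpha,\eps)/8$.

(b) We first prove that
\begin{equation}\label{eq:scale}
\Gamma(\eps)\le s\,\Gamma(s\eps)\qquad(0<s\le1).
\end{equation}
Take a scenario at $(\alpha,\eps)$ with mixture $Q$, which lies in $\cP$. Replace $P_i$ by $sP_i+(1-s)Q$ and $\alpha_j$ by $s\alpha_j+(1-s)R_j(Q)$. The result is a scenario at margin $s\eps$ with the same mixture and the same acceptable sets. By convexity of $D$, its information is at most $sI$. Thus $H\le\log4+s\Gamma(s\eps)I$, which proves (\ref{eq:scale}) for $\F$.

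For a pair $(P,Q)$ in the definition of $\G_j$, replace $Q$ by $Q'=sQ+(1-s)P$ and $\alpha_j$ by $s\alpha_j+(1-s)R_j(P)$. The new pair is admissible at margin $s\eps$. Since $B(P,\cdot)$ is convex and vanishes at $P$, we have $B(P,Q')\le sB(P,Q)$. This proves (\ref{eq:scale}) for $\G$.

If $\bar n(\eps)\le n$, then $\Gamma(8\eps)\le\Gamma(\eps)/8\le n$, which gives the lower bound in (b). For the upper bound, let $C_0\ge1$ be the constant in (a). If $\Gamma(\eps)\le n$ and $n\ge2C_0L$, then
\[
\bar n(400C_0L^2\eps)\le C_0L\big(1+\Gamma(2C_0L\eps)\big)\le C_0L+n/2\le n .
\]

(c) Lemmas~\ref{lem:cert}(a) and~\ref{lem:fano} do not use convexity. Each scenario, and each pair in the definition of $\G_j$, involves at most $K$ members of $\cP$. The proof of the lower bound in (a) therefore gives $\Gamma(\eps')\le8\sup_{|\cP'|\le K}\bar n_{\cP'}(\eps')$ for every $\eps'>0$. Substitute this into the upper bound in (a).\qed

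\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}
\textbf{Useful inequalities.} Let $h^2=\sum(\sqrt P-\sqrt Q)^2$, define $h_X^2$ likewise for the input marginals, and set $d=h^2+rh_X^2$. Then $D(P\|Q)\ge d\ge(r+1)h_X^2$. The weighted AM--GM inequality gives $a^{1-\kappa}b^\kappa\le(1-2\kappa)a+2\kappa\sqrt{ab}$ for $a,b\ge0$, and hence
\begin{equation}\label{eq:Bd}
B(P,Q)\ge\kappa d .
\end{equation}
The function $\ell_j(x,y)-\ell_j(x,f(x))$ is bounded by one in absolute value and vanishes outside $A=\{y\ne f(x)\}$. By Cauchy--Schwarz,
\[
|R_j(P)-R_j(Q)|\le h_X+h\big(\sqrt{P(A)}+\sqrt{Q(A)}\big).
\]
If $P,Q\in\cP_p$, the right side is at most $\sqrt{5vd}$. If only $P\in\cP_p$, then $\sqrt{Q(A)}\le\sqrt p+h$, so it is at most $\sqrt{5vd}+d$. Together with (\ref{eq:Bd}), this gives
\[
\G(\alpha,\eps/2)\le C\log(1/\delta)(v+\eps)/\eps^2 .
\]

\textbf{Part (a).} Consider a scenario with common target $a$, margin $\eta$ and mixture $Q$. Let $\Delta_i=\max_j|R_j(P_i)-R_j(Q)|$, so that $\Delta_i^2\le5vD(P_i\|Q)$.

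Define a guess $\pi$ as follows. Put mass $1/2$ on the first index $u_0$ with $R_{u_0}(Q)\le a-\eta/2$. For each integer $k\ge1$, let $u_k$ be the first index with $R_{u_k}(Q)\le a+k\eta$. Spread mass $1/(2k(k+1))$ over the indices $j\ge u_k$ in proportion to $1/(j-u_k+1)$. If one of the indices $u_k$ does not exist, place its mass arbitrarily.

If $\Delta_i\le\eta/2$, then $u_0\in\cA_i$, so $\pi(\cA_i)\ge1/2$. Otherwise, let $k=\lceil\Delta_i/\eta\rceil\le2\Delta_i/\eta$. Then $u_k\le i$ and $R_{u_k}(P_i)\le a+2k\eta$, while $R_i(P_i)\le a-\eta$. By convexity in the index, every $j$ with $0\le i-j\le(i-u_k)/(2k+1)$ is acceptable. There are at least $(i-u_k+1)/(2k+1)$ such indices, so
\[
\log\frac1{\pi(\cA_i)}\le\log\big(12k^3(1+\log K)\big)\le k^2\log\big(12(1+\log K)\big).
\]
Since $k^2\le20vD(P_i\|Q)/\eta^2$, we conclude that $\F^*\le CvL/\eta^2$. Substituting the bounds on $\F^*$ and $\G$ into Theorem~\ref{thm:upper} proves (a).

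\textbf{Part (b).} Let $\cX$ be a single point, $\cY=\{\bot\}\cup\{0,1\}^K$ and $f=\bot$. Set $\ell_j(\bot)=0$ and $\ell_j(y)=y_j$ for $y\ne\bot$. The common target is $a=p/2$. We use distributions under which $Y\ne\bot$ with probability $p$, and the bits are then independent. Such a distribution is specified by its risk vector in $[0,p]^K$. Changing one risk from $a-\eps$ to $a+\eps$ gives a divergence of at most $18\eps^2/p$, by the $\chi^2$ bound and $\eps/p\le1/8$.

Let $P_i\in\cP_p^\cup$ have risks $R_j=a-\eps+2\eps|j-i|$. Only candidate $i$ meets the target under $P_i$. If $i$ is not first in the order used by FST, then FST abstains with probability at least $1-\delta$.

Under a Bonferroni correction, some candidate $i$ is tested at level at most $\delta/K$. By (R) and (E), this test must pass with probability at least $1/2$ under $P_i$. Raising $R_i$ to $a+\eps$ and applying (\ref{eq:dp}) gives $18n\eps^2/p\ge\frac12\log(K/\delta)-\log2$.

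On $\cP_p$, take $J$ uniform, and let $P_i$ have risk $a-\eps$ at $i$ and $a+\eps$ elsewhere. Then $H=\log K$. The mixture minimizes the average divergence, so comparing with the distribution whose risks all equal $a+\eps$ gives $I\le18\eps^2/p$. Lemma~\ref{lem:fano} yields $n\ge p\log(K/4)/(36\eps^2)$.\qed

\subsection{Proof of Theorem \ref{thm:gap}}\label{app:gap}
\textbf{Construction.} For $t=1,\dots,T$, set
\[
M_t=2^{2^{T+t}},\qquad N=2^{2T+2},\qquad b_t=\sqrt{2^{T+t}/N}\le\tfrac12,\qquad u=\Big(\sum_t1/b_t\Big)^{-1}\ge b_1/4 .
\]
The input set is a single point. A label consists of bits $Y_{t,a}$ with $1\le t\le T$ and $1\le a\le M_t$. The candidates are the tuples $j=(j_1,\dots,j_T)$ with $1\le j_t\le M_t$, in any order. Their losses are
\[
\ell_j=\sum_t(u/b_t)\,Y_{t,j_t}\in[0,1].
\]
Since $2^{2T}\le\log_2K\le2^{2T+1}$, we have $L\in\{2T,2T+1\}$.

For a tuple $i$, let $P^{(i)}$ make the bits independent with means $\frac12-b_t\mathbf 1\{a=i_t\}$. Let $\cP$ be the convex hull of these distributions. Under any $P\in\cP$, the means are $\frac12-b_t\theta^P_t(a)$ for some probability vectors $\theta_t^P$, and
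\[
R_j(P)=\tfrac12-u\sum_t\theta_t^P(j_t).
\]
Set $\eps=Tu/2$.

\textbf{Lower bound on $\bar n$.} Use the common target $\frac12-Tu/2$, and draw $i$ uniformly. Under $P^{(i)}$, candidate $i$ has margin $\eps$. With probability at least $1/2$, a successful procedure outputs a tuple that agrees with $i$ in at least $T/2$ coordinates. So some coordinate $t$ is recovered with probability at least $1/4$.

The $T$ groups of bits are independent under this prior, and the data carry at most $4nb_t^2$ nats about $i_t$. Fano's inequality gives
\[
\frac14\le\frac{4nb_t^2+\log2}{\log M_t}\le\frac{4n}{N\log2}+\frac18 .
\]
Hence $\bar n(\eps)\ge N/50$.

\textbf{Upper bound on $\Gamma$.} Let $\eps'=4(k+1)\eps/T=2(k+1)u$. Take any scenario at margin $\eps'$, with any targets $\alpha$, and let $Q$ be its mixture. If a vector $\hat R$ satisfies $\max_j|\hat R_j-R_j(P_i)|\le\eps'/2$, then the first $j$ with $\hat R_j\le\alpha_j-\eps'/2$ lies in $\cA_i$. It therefore suffices to guess the differences $\Delta_t=\theta_t^{P_i}-\theta_t^Q$ with
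\begin{equation}\label{eq:guess}
\sum_t\|\hat\Delta_t-\Delta_t\|_\infty\le k+1 .
\end{equation}
Note that $\|\Delta_t\|_\infty\le1$ and $\|\Delta_t\|_1\le2$.

Guess at random as follows. With probability $1/2$, set every $\hat\Delta_t=0$. Otherwise draw $\tau$ uniformly from $\{1,\dots,T\}$. For $t>\tau-k$, set $\hat\Delta_t=0$. For $t\le\tau-k$, draw $T\hat\Delta_t$ uniformly and independently from the integer vectors of $\ell_1$-norm at most $2T$. There are at most $(2M_t+1)^{2T}$ such vectors. Let $\pi$ be the law of the resulting candidate, taken to be candidate $1$ if no index qualifies.

If $\|\Delta_t\|_\infty\le1/T$ for all $t$, then the zero guess satisfies (\ref{eq:guess}), so $\pi(\cA_i)\ge1/2$. Otherwise, let $\tau^*$ be the largest $t$ with $\|\Delta_t\|_\infty>1/T$. Then (\ref{eq:guess}) holds if $\tau=\tau^*$ and, for each $t\le\tau^*-k$, the vector $\hat\Delta_t$ equals $\Delta_t$ rounded toward zero to multiples of $1/T$. Using $\log(2M_t+1)\le2^{T+t}$, we get
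\[
\log\frac1{\pi(\cA_i)}\le\log(2T)+2T\sum_{1\le t\le\tau^*-k}2^{T+t}\le5T\,2^{T+\tau^*-k}.
\]
Pinsker's inequality, applied to one bit of group $\tau^*$, gives
\[
D(P_i\|Q)\ge\frac{2b_{\tau^*}^2}{T^2}=\frac{2^{T+\tau^*+1}}{NT^2}.
\]
It follows that $\F(\alpha,\eps')\le\frac52T^32^{-k}N$ for every $\alpha$.

Finally, risks differ by at most the Hellinger distance $h$, and $\eps'\ge4u\ge b_1$. By (\ref{eq:Bd}),
\[
\G(\alpha,\eps')\le\frac{\log10}{b_1^2}\le\tfrac52T^32^{-k}N .
\]
Since $T^32^{-k}N\ge1$, we obtain $1+\Gamma(\eps')\le\frac72T^32^{-k}N\le175\,T^32^{-k}\,\bar n(\eps)$.\qed

\end{document}
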